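\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\twon}[1]{\|#1\|_2}
\newcommand{\frobn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\wn}[1]{\|#1\|_{\m W}}
\newcommand{\sn}[1]{\|#1\|_{*}}
\newcommand{\bT}{\mathbb T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Separation-Free Convex Spectral Super-Resolution\\ with Sharp Thresholds and Cram\'er--Rao Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Yang, Mo, Tang and Xu showed that a Capon-weighted atomic norm recovers arbitrarily close frequencies if the data are noiseless, the source matrix has full row rank, and a parameter $\epsilon$ lies below an unspecified threshold. In this paper, we make the threshold explicit and remove the other two assumptions. For sources of full row rank at arbitrary frequencies, a single quantity governs both the admissible $\epsilon$ and the admissible noise level. Below that level, the convex program returns the correct number of frequencies, each with optimal worst-case error. Converse results show that these bounds are sharp up to factors polynomial in the number of sources and the condition number of their correlation matrix. With a spatially smoothed weight, the same program is exact for every identifiable signal, including coherent sources and single-channel data, and it attains the Cram\'er--Rao bound at high signal-to-noise ratio. The proofs rest on a partial fraction expansion that holds for every frequency configuration.
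\end{abstract}

\textbf{Keywords:} Spectral super-resolution, weighted atomic norm, stability, coherent sources, Cram\'er--Rao bound, dual certificate

\section{Introduction}
Spectral super-resolution asks for the frequencies of a few superimposed sinusoids, given a short record of samples. It underlies direction finding and many other tasks in signal processing \cite{SM}. We study the multichannel model
\begin{equation}\label{eq:model}
\m Y=\m Y_0+\m E,\qquad \m Y_0=\sum_{k=1}^K\m a(f_k)\m s_k=\m A\m S,\qquad \twon{\m E}\le\eta .
\end{equation}
Here $\m Y$ is $N\times L$, $\m a(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T$, the $K<N$ frequencies $f_k\in\bT=\mathbb R/\mathbb Z$ are distinct, and the rows $\m s_k$ of $\m S$ are nonzero. The hard case is that of frequencies much closer than $1/N$.

Subspace methods can resolve such frequencies when $K$ is known. Their multichannel stability was quantified by Li, Zhu, Gao and Liao \cite{LZGL}, and the best bounds for ESPRIT that we know are those of Huang and Liu \cite{HL}. Both works measure the error through the smallest singular value of a Vandermonde matrix. Optimal statistical accuracy is a further matter. MUSIC misses the Cram\'er--Rao bound (CRB) for correlated sources \cite{SN}, which has motivated nonconvex likelihood-based estimators \cite{SS}.

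Atomic norm methods \cite{CFG,TBSR,YXa} are convex and do not take $K$ as input. Their guarantees, including those on support recovery in noise \cite{DP,LT}, need a separation or nondegeneracy condition. Convex methods without separation are known for positive amplitudes \cite{MC}, for Hankel matrix recovery from compressed samples \cite{Xu}, and for uncorrelated sources in the limit $L\to\infty$ \cite{YXZ}.

The closest work is that of Yang, Mo, Tang and Xu \cite{YMTX}, which builds on \cite{YXb}. They weight the atomic norm by the matrix $(\m I+\epsilon^{-1}\m Y\m Y^H/L)^{-1}$. Their main theorem says that if $\m E=\m 0$ and $\m S$ has full row rank, then recovery is exact for all $\epsilon$ below some $\epsilon_0>0$. The size of $\epsilon_0$ is not determined, and noise and missing data are treated only by simulation. The lack of a stability guarantee for convex recovery of tight clusters was pointed out again recently in \cite{HLL}.

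We strengthen that theorem in three steps. Theorem~\ref{thm:main} gives an explicit $\epsilon_0$ and proves that, in noise, the method returns exactly $K$ frequencies, with an error bound for each. Theorem~\ref{thm:sharp} gives converses for the error, the noise level and $\epsilon_0$. The gaps between the two theorems do not depend on $N$, $L$, the frequencies or the source powers. Theorem~\ref{thm:general} replaces the rank assumption by identifiability, which every method needs. It also treats missing rows and shows that the CRB is attained.

Our proof constructs the noisy solution together with its dual certificate, an approach used for separated frequencies by Li and Tang \cite{LT}. As in \cite{CFG,YMTX}, the certificate is validated separately near to and far from the true frequencies. The new ingredient is a system of local coordinates for $\m a(f)$ in which all estimates hold with absolute constants. The principle that data-dependent weights can remove the bias of an $\ell_1$ penalty goes back to the adaptive lasso \cite{Zou}.

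We use the following notation. The symbols $\twon{\cdot}$, $\frobn{\cdot}$, $\dag$, $\odot$ and $\sigma_K(\cdot)$ denote the Euclidean or spectral norm, the Frobenius norm, the pseudo-inverse, the Hadamard product and the $K$th largest singular value. We put $\langle\m X,\m Z\rangle=\Re\tr(\m X^H\m Z)$ and $\wn{\m x}=(\m x^H\m W\m x)^{1/2}$. The vectors $\m e_k$ form the standard basis, and $|f-f'|$ is the distance on $\bT$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless we say otherwise.

Section~\ref{sec:main} states the three theorems, Sections~\ref{sec:p1}--\ref{sec:p3} prove them in turn, and Section~\ref{sec:con} concludes.

\section{Main Results}\label{sec:main}
\subsection{Weighted Atomic Norm Method}
A \emph{decomposition} is a finite sum $\m Z=\sum_j\m a(\tilde f_j)\m x_j$ with distinct frequencies and nonzero rows $\m x_j$. Given $\m W\succ\m 0$, let $w(f)=\wn{\m a(f)}$. For $\tau>0$ the method minimizes
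\begin{equation}\label{eq:prog}
\frac12\frobn{\m Y-\m Z}^2+\tau\sum_jw(\tilde f_j)\twon{\m x_j}
\end{equation}
over all decompositions. For $\tau=0$ it minimizes $\sum_jw(\tilde f_j)\twon{\m x_j}$ subject to $\m Z=\m Y$, which is the program of \cite{YMTX}. We say that the method \emph{returns} a set of frequencies if the minimizer is unique and has exactly these frequencies.

By the semidefinite description of the weighted atomic norm \cite{YXb}, \eqref{eq:prog} is equivalent to
\begin{equation}\label{eq:sdp}
\min_{\m Z,\m X,\m T}\ \frac12\frobn{\m Y-\m Z}^2+\frac\tau2\big(\tr\m X+\tr(\m W\m T)\big)
\quad\text{s.t.}\quad
\begin{bmatrix}\m X&\m Z^H\\ \m Z&\m T\end{bmatrix}\succcurlyeq\m 0,\quad \m T\text{ Toeplitz},
\end{equation}
with the same convention at $\tau=0$. Any Vandermonde decomposition $\sum_jp_j\m a(\tilde f_j)\m a^H(\tilde f_j)$ of an optimal $\m T$ gives a minimizer of \eqref{eq:prog}, namely $\m x_j=p_j\m a^H(\tilde f_j)\m T^\dag\m Z$, because $\tr\m X\ge\sum_j\twon{\m x_j}^2/p_j$. The returned frequencies can therefore be read from $\m T$. We write the Capon weight of \cite{YMTX} as
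\begin{equation}\label{eq:W}
\m W=(\m I+\delta^{-2}\m Y\m Y^H)^{-1},\qquad \delta=\sqrt{L\epsilon}>0 .
\end{equation}

\subsection{Separation-Free Guarantee in Noise}
Let $\m P=\m I-\m A\m A^\dag$, and define
\begin{equation}\label{eq:rho}
d_k=\twon{\m s_k},\quad \kappa_k=\twon{\m P\m a'(f_k)},\quad
h_k=\min\Big\{\frac1N,\ \min_{j\ne k}|f_j-f_k|\Big\},\quad
\rho=\min_k d_k\kappa_kh_k .
\end{equation}
Moving $f_k$ by a small amount $u$ and refitting the amplitudes changes $\m Y_0$ by about $d_k\kappa_k|u|$. Thus $\rho$ is roughly the smallest perturbation that moves some $f_k$ by $h_k$. Let $\m\Phi$ be the matrix with rows $\m\phi_k=\m s_k/d_k$.

To describe the error to first order, let $\m A'=[\m a'(f_1),\dots,\m a'(f_K)]$ and, for $\m u\in\mathbb R^K$, put
\begin{equation}\label{eq:J}
\cM\m u=\m P\m A'\diag(\m u)\m S,\qquad
\m J=\Re\big[(\m A'^H\m P\m A')\odot(\m S\m S^H)^T\big],\qquad
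\m u^0=\arg\min_{\m u}\frobn{\m E-\cM\m u}.
\end{equation}
Then $\frobn{\cM\m u}^2=\m u^T\m J\m u$. The vector $\m u^0$ is the error of least squares linearized at the true parameters.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\m S$ have full row rank, put $\chi=1/\sigma_K(\m\Phi)$ and $\Gamma=\chi\sqrt K$, and use the weight \eqref{eq:W}. If
\begin{equation}\label{eq:cond}
C\sqrt K\,\eta\le\tau,\qquad C\Gamma^2\tau\le\delta,\qquad C\Gamma^3\delta\le\rho,
\end{equation}
then the method returns exactly $K$ frequencies $f_k+u_k$, and
\begin{equation}\label{eq:err}
|u_k|\le\frac{\chi\tau}{d_k\kappa_k}\quad(k=1,\dots,K),\qquad
\frobn{\cM(\m u-\m u^0)}\le C\tau\Big(\Gamma^2\frac\eta\delta+\Gamma^3\frac\delta\rho\Big).
\end{equation}
\end{thm}

The case $\eta=\tau=0$ is the theorem of \cite{YMTX} with the explicit value
\begin{equation}\label{eq:eps0}
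\epsilon_0=\frac{\rho^2}{C^2\Gamma^6L}.
\end{equation}
In noise, one may take equality in the first two conditions of \eqref{eq:cond}, a choice that does not involve the frequencies. Then $|u_k|\le C\Gamma\eta/(d_k\kappa_k)$ whenever $\eta\le\rho/(C^3\Gamma^6)$.

To relate this to the usual scalings, we show in Section~\ref{sec:local} that
\begin{equation}\label{eq:kappa}
(4K)^{-K-1}\le\frac{\kappa_k}{N^{3/2}\prod_{j\neq k}\min\{1,N|f_j-f_k|\}}\le e^{4\pi}.
\end{equation}
Fix $K$ and $\chi$, and let $d_k\asymp\sqrt L$. Suppose that the frequencies form clusters more than $1/N$ apart, each equispaced with spacing $\Delta\le1/N$, and that the largest has $p$ members. Then
\[
\rho\asymp\sqrt{LN}\,(N\Delta)^p,\qquad \epsilon_0\asymp N(N\Delta)^{2p},\qquad
\max_k|u_k|\lesssim\frac{\eta}{L^{1/2}N^{3/2}(N\Delta)^{p-1}} .
\]
This error bound is smaller by a factor $N$ than the bound for ESPRIT in \cite[Theorem 3.1]{HL}. The latter allows noise larger by a factor $(N\Delta)^{-1}$, but in that additional range its error bound is at least of order $\Delta$.

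For white noise and many channels, a preliminary dimension reduction gives the $L^{-1/2}$ error decay known for subspace methods \cite{LZGL,HL}.

\begin{cor}\label{cor:white}
There are absolute constants $C',C''$ with the following property. Let $\m S$ have full row rank and let $\m E$ have i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ entries. Suppose that $t>0$, $L\ge N+t$ and $C'\sigma\sqrt L\le\sigma_K(\m Y_0)$. Let $\widehat{\m V}$ consist of the $K$ leading right singular vectors of $\m Y$. With probability $1-O(e^{-t})$, the data $\m Y\widehat{\m V}$ follow the model \eqref{eq:model} with the same frequencies, with $\eta=C''\sigma\sqrt{N+t}$, and with $d_k$ and $\chi$ changed by factors of at most $2$. Hence Theorem~\ref{thm:main} applies to them with this $\eta$.
\end{cor}

\subsection{Sharpness of the Guarantee}
\begin{thm}\label{thm:sharp}
Let the $K<N$ distinct frequencies be arbitrary.
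\begin{enumerate}
\item[(a)] For every $\m S$ of full row rank, every $k$ and every $\eta>0$, there is a $K$-term signal $\m Y_1$ with coefficient matrix of full row rank such that $\frobn{\m Y_1-\m Y_0}\le\eta$. Its frequencies are those of $\m Y_0$, except that $f_k$ is moved by $\frac14\min\{\eta/(d_k\kappa_k),h_k\}$.
\item[(b)] There is an absolute constant $C$ with the following property. Let $L\ge K$ and $d_1,\dots,d_K>0$, and put $\rho_+=\min_kd_k\kappa_k/N$. There is a matrix $\m S$ with row norms $d_k$ and $\chi\le\sqrt2$ for which the method with weight \eqref{eq:W} and $\eta=\tau=0$ fails whenever
\begin{equation}\label{eq:fail}
C\rho\le\delta\le\rho_+/(CK^2).
\end{equation}
More precisely, the true decomposition is not a minimizer.
\end{enumerate}
\end{thm}

The observation $\m Y=\m Y_0$ is consistent with both signals in (a). So no estimator improves the bound $C\Gamma\eta/(d_k\kappa_k)$ by more than a factor $O(\Gamma)$ on both. Also, at $\eta=\rho$ no estimator can guarantee errors below $h_k/8$ for all $k$.

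The interval \eqref{eq:fail} is nonempty as soon as a frequency minimizing $d_k\kappa_k$ has a neighbor within $1/(C^2K^2N)$. In this super-resolution regime, the largest valid $\epsilon_0$ for the matrix in (b) is at most $C^2\rho^2/L$. This matches \eqref{eq:eps0} up to a factor $O(K^3)$.

\subsection{Coherent Sources, Missing Data and the Cram\'er--Rao Bound}
Call $\m Y_0$ \emph{identifiable} if \eqref{eq:model} is its only decomposition with at most $K$ terms. Spatial smoothing was suggested in \cite{YMTX}, without analysis, as a remedy for rank-deficient $\m S$. We use forward-backward smoothing \cite{PK} in the weight only, and we still fit the original data. This is what preserves statistical efficiency.

Let $\m R_m$ select rows $m+1,\dots,m+n$, let $\m\Pi$ reverse the order of $n$ rows, and put
\begin{gather}
\m H_n(\m Y)=\big[\m R_0\m Y,\dots,\m R_{N-n}\m Y,\ \m\Pi\overline{\m R_0\m Y},\dots,\m\Pi\overline{\m R_{N-n}\m Y}\big],\nonumber\\
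\m W=\frac1{N-n+1}\sum_{m=0}^{N-n}\m R_m^T\m W_n\m R_m,\qquad
\m W_n=\big(\m I+\delta^{-2}\m H_n(\m Y)\m H_n(\m Y)^H\big)^{-1}.\label{eq:Ws}
\end{gather}
Call $n$ \emph{admissible} if $K<n\le N$ and $\m H_n(\m Y_0)$ has rank $K$. By Lemma~\ref{lem:id} below, $n=K+1$ is admissible for every identifiable signal. The fixed choice $n=\lfloor N/2\rfloor+1$ is admissible for all signals with $K\le N/2$.

When rows are missing, we delete them from $\m Y$ and $\m a(f)$ in all definitions. In \eqref{eq:sdp} this amounts to restricting the residual and padding $\m W$ with zeros.

\begin{thm}\label{thm:general}
Let $\m Y_0$ be identifiable, and consider either of two settings:
\begin{enumerate}
\item[(i)] all rows are observed, $\m S$ has any rank, and $\m W$ is \eqref{eq:Ws} with an admissible $n$;
\item[(ii)] some rows are missing, $\m S$ has full row rank, $\m J$ is nonsingular, and $\m W$ is \eqref{eq:W}.
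\end{enumerate}
Then $\m J$ is nonsingular, and there is a constant $C_1$, depending on the signal and on $n$ or the observed rows, such that the following holds. If $C_1\eta\le\tau$, $C_1\tau\le\delta$ and $C_1\delta\le1$, the method returns exactly $K$ frequencies $f_k+u_k$, and
\begin{equation}\label{eq:lin}
\twon{\m u-\m u^0}\le C_1\tau(\delta+\eta/\delta).
\end{equation}
In particular, recovery is exact when $\eta=\tau=0$.

If $\m E$ has i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ entries and we take $\tau=\sigma^{3/4}$, $\delta=\sigma^{1/2}$, then as $\sigma\to0$ this conclusion holds with probability $1-O(e^{-c/\sqrt\sigma})$ for some $c>0$, and
\begin{equation}\label{eq:crb}
\mathbb E\,\m u\m u^T=\frac{\sigma^2}2\m J^{-1}+O(\sigma^{9/4}).
\end{equation}
Here $\m u$ may be given any value in $[-\frac12,\frac12]^K$ on the exceptional event, and the constants have the same dependence as $C_1$.
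\end{thm}

The matrix $\frac{\sigma^2}2\m J^{-1}$ is the CRB for the frequencies when $\m S$ is deterministic and unknown \cite[Theorem 4.1]{SN}. So a single convex program attains this bound, with its exact constant, however close the frequencies are.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}
We prove a statement for general weights, which will also give Theorem~\ref{thm:general}. Write $\m a_k=\m a(f_k)$, $w_k=w(f_k)$ and $\m D=\diag(d_k\kappa_k)$, and let
\[
\theta=\sum_k\frac{w_k}{\kappa_kh_k},\qquad \nu=\max_k\frac{\twon{\m W\m a_k}}{w_k},\qquad \beta=\min_kd_kw_k .
\]

\begin{prop}\label{prop:gen}
Let $\m 0\prec\m W\preccurlyeq\m I$ and $\m W\succcurlyeq\mu^2\m P$, where $0<\mu\le1$. Let $\chi\ge1$ satisfy $\m J\succcurlyeq\chi^{-2}\m D^2$, and put $\Gamma=\chi\sqrt K$. There is a constant $C_0$, depending only on $\mu$, such that if
\begin{equation}\label{eq:gen}
C_0\sqrt K\eta\le\tau,\qquad C_0\Gamma^2\tau\le\beta,\qquad C_0\Gamma(\theta+\nu)\le1,
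\end{equation}
then the method returns exactly $K$ frequencies $f_k+u_k$, with
\begin{equation}\label{eq:generr}
\frobn{\cM\m u}\le\tau,\qquad \frobn{\cM(\m u-\m u^0)}\le C_0\tau\big(\Gamma(\theta+\nu)+\Gamma^2\eta/\beta\big).
\end{equation}
\end{prop}

The next four subsections prove this proposition. The fifth checks its hypotheses for the Capon weight.

\subsection{Dual Certificate}
We start from the standard optimality criterion; compare \cite{YXa,YMTX}.

\begin{prop}\label{prop:cert}
Let $\widehat{\m Z}=\sum_{k=1}^K\m a(\hat f_k)\hat{\m s}_k$ be a decomposition with linearly independent $\m a(\hat f_k)$. Suppose that $\tau\m V=\m Y-\widehat{\m Z}$ and that $Q(f)=\m a^H(f)\m V$ satisfies
\[
Q(\hat f_k)=w(\hat f_k)\frac{\hat{\m s}_k}{\twon{\hat{\m s}_k}}\quad\text{for all }k,\qquad
\twon{Q(f)}<w(f)\quad\text{for }f\notin\{\hat f_k\}.
\]
Then this decomposition is the unique minimizer.
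\end{prop}
\begin{proof}
Every decomposition $\m Z$ satisfies $\sum_jw(\tilde f_j)\twon{\m x_j}\ge\langle\m V,\m Z\rangle$. Equality holds for the given one, and the inequality is strict if a frequency outside $\{\hat f_k\}$ occurs. Moreover, $\frac12\frobn{\m Y-\m Z}^2+\tau\langle\m V,\m Z\rangle$ differs from $\frac12\frobn{\m Z-\widehat{\m Z}}^2$ by a constant. So for $\tau>0$, and also for $\tau=0$, the given decomposition is optimal, and every minimizer has $\m Z=\widehat{\m Z}$ and uses only the $\hat f_k$. Linear independence then determines the coefficients.
\end{proof}

\subsection{Local Coordinates}\label{sec:local}
Split each atom as
\[
\m a(f)=\sum_kc_k(f)\m a_k+\m r(f),\qquad c_k(f)=\m e_k^T\m A^\dag\m a(f),\qquad \m r(f)=\m P\m a(f).
\]
These are entire functions of $f$. Put
\[
\m r_k=\m P\m a'(f_k),\qquad \m b_k(u)=\frac{\m a(f_k+u)}{c_k(f_k+u)} .
\]
Then $\m b_k(0)=\m a_k$ and $\m P\m b_k'(0)=\m r_k$. The following lemma expands $\m P\m b_k$ in partial fractions. The facts on roots and orthogonality in its proof are classical for para-orthogonal polynomials \cite{JNT}; we include direct arguments.

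\begin{lem}\label{lem:pf}
Fix $k$. There are $\xi_1,\dots,\xi_{N-K}\in(-\frac12,\frac12]$ and mutually orthogonal nonzero vectors $\m v_1,\dots,\m v_{N-K}$ with $\sum_m\m v_m=\m r_k$ such that
\begin{equation}\label{eq:pf}
\m r(f_k+u)=c_k(f_k+u)\sum_m\psi_m(u)\m v_m,\qquad \psi_m(u)=\frac1{\pi\cot\pi u-\pi\cot\pi\xi_m}.
\end{equation}
The points $0,\xi_1,\dots,\xi_{N-K}$ are at mutual distance at least $1/N$ on $\bT$. The zeros of $c_k$, modulo $1$, are the $f_j$ with $j\ne k$ and the $f_k+\xi_m$.
\end{lem}
\begin{proof}
Let $z=e^{i2\pi f}$ and $z_j=e^{i2\pi f_j}$. The functions $\m x^H\m a(f)$ are the polynomials in $z$ of degree less than $N$, and their norm in $L^2(\bT)$ is $\twon{\m x}$. Those vanishing at all $z_j$ form a space $\cP_0$ of dimension $N-K$, which corresponds to $\m x\in\operatorname{range}\m P$. The polynomial $c_k$ is orthogonal to $\cP_0$, equals $1$ at $z_k$, and has the form $q(z)\prod_{j\ne k}(z-z_j)$ with $\deg q\le N-K$.

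If $R$ is rational and $Rc_k\in\cP_0$, then
\begin{equation}\label{eq:orth}
\int_{\bT}R\,|c_k|^2=0 .
\end{equation}
So $R$ cannot map almost all of the unit circle into an open half-plane whose boundary contains $0$. We use this three times.
\begin{itemize}
\item If $\deg q<N-K$, then $R=z-z_k$ gives a contradiction.
\item If $q$ has a root $\zeta$ off the unit circle, so does $R=(z-z_k)/(z-\zeta)$, which maps the unit circle to a circle through $0$.
\item If $q$ has a double root $\zeta$ on the unit circle, so does $R=(z-z_k)^2/(z-\zeta)^2$, which maps it to a ray.
\end{itemize}
Thus $q$ has $N-K$ simple roots $\zeta_m=e^{i2\pi(f_k+\xi_m)}$, with $\xi_m\neq0$.

With $u=f-f_k$, the real function $\psi_m(u)=\sin\pi u\,\sin\pi\xi_m/(\pi\sin\pi(\xi_m-u))$ is a nonzero multiple of $(z-z_k)/(z-\zeta_m)$. Hence $p_m=\psi_mc_k$ lies in $\cP_0$. Applying \eqref{eq:orth} to $R=\psi_l\psi_m$ for $l\neq m$ shows that the $p_m$ form an orthogonal basis of $\cP_0$. Write $p_m=\m x_m^H\m a$ and $\m v_m=\m x_m/\twon{\m x_m}^2$. Then $\m P=\sum_m\m v_m\m x_m^H$, which gives \eqref{eq:pf}. Differentiating at $u=0$ gives $\sum_m\m v_m=\m r_k$.

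For the separation, put $p_0=c_k$ and $\xi_0=0$. For distinct $l,m\ge0$, the quotient $p_l/p_m$ is a nonzero multiple of $R=\sin\pi(u-\xi_m)/\sin\pi(u-\xi_l)$. This function has constant sign off the shorter closed arc joining $\xi_l$ and $\xi_m$. If that arc had length less than $1/N$, some grid of $N$ equispaced points would avoid it. Averaging over such a grid computes inner products of our polynomials exactly. So $p_l\perp p_m$ would give $\sum_{\rm grid}R|p_m|^2=0$. Then $p_m$ would have $N$ zeros, which is impossible.
\end{proof}

In particular, $\kappa_k^2=\sum_m\twon{\m v_m}^2>0$. For complex $|u|\le1/(4N)\le\frac18$ we have $|\pi\cot\pi u-1/u|\le\frac12$. Also $|\pi\cot\pi\xi_m|\le1/|\xi_m|\le N$. Therefore $|1/\psi_m(u)-1/u|\le2/|\xi_m|\le1/(2|u|)$, and it follows that
\begin{equation}\label{eq:psi}
|\psi_m(u)-u|\le\frac{4|u|^2}{|\xi_m|}\le|u|,\qquad
\twon{\m r(f_k+u)}\le2\kappa_k|u|\,|c_k(f_k+u)|\qquad\Big(|u|\le\frac1{4N}\Big).
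\end{equation}

\begin{lem}\label{lem:geo}
For every $k$:
\begin{enumerate}
\item[(a)] $\kappa_k\twon{\m e_k^T\m A^\dag}\le2\pi h_k^{-1}$.
\item[(b)] $\kappa_k|c_k(f)|\le(h_k^{-1}+|f-f_k|^{-1})\twon{\m r(f)}$ for $f\in\bT\setminus\{f_k\}$.
\item[(c)] For real $|u|\le h_k/8$ we have $c_k(f_k+u)\ne0$ and, for $l=1,2$,
\[
\twon{\m P\m b_k^{(l)}(u)}+\max_j\kappa_jh_j\,|\m e_j^T\m A^\dag\m b_k^{(l)}(u)|\lesssim\kappa_kh_k^{1-l}.
\]
\end{enumerate}
In (a) and (b), $h_k^{-1}$ may be replaced by $N\le h_k^{-1}$.
\end{lem}
\begin{proof}
(a) We have $\kappa_k=\max\{|p'(f_k)|:p\in\cP_0,\ \|p\|_{L^2}=1\}$, the derivative being taken in $f$. Let $p$ attain the maximum. The polynomial $p/(z-z_k)$ has modulus $\kappa_k/(2\pi)$ at $z_k$ and vanishes at the other $z_j$. Its coefficients are partial sums of those of $p$ with unimodular factors, so its norm is at most $N$. Now $c_k$ has the least norm among polynomials with its values at the $z_j$, and that norm is $\twon{\m e_k^T\m A^\dag}$. This proves (a).

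(b) For real $|u|\le\frac12$ we have $1/|\psi_m(u)|\le N+1/|u|$. Use \eqref{eq:pf} and orthogonality.

(c) By Lemma~\ref{lem:pf}, $c_k(f_k+u)$ has no zero in the complex disc $|u|<h_k$. Let $|u|\le h_k/4$. By \eqref{eq:psi}, $\twon{\m P\m b_k(u)}\le\kappa_kh_k$. For $j\ne k$, the number $v=f_k+u-f_j$ has distance at least $3h_j/4$ from $\mathbb Z$, so $|\cot\pi v|\lesssim1/h_j$. The expansion \eqref{eq:pf} at $f_j$ holds for complex arguments, and it gives $\kappa_jh_j|c_j(f_k+u)|\lesssim\twon{\m r(f_k+u)}$. Dividing by $|c_k(f_k+u)|$, we get $\kappa_jh_j|\m e_j^T\m A^\dag\m b_k(u)|\lesssim\kappa_kh_k$. The coordinate $j=k$ is constant. Cauchy's estimates finish the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:kappa}]
A polynomial $p\in\cP_0$ of unit norm is bounded by $e^{4\pi}\sqrt N$ on the complex disc $|f-f_k|\le2/N$. Jensen's inequality for $p(f)/(f-f_k)$, using the zeros $f_j$ within $1/N$ of $f_k$, gives the upper bound.

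For the lower bound we use a product construction in the manner of \cite{LL}. Let $n=\lfloor(N-1)/K\rfloor\ge N/(2K)$ and $n_j=\min\{n,\lfloor1/(2|f_j-f_k|)\rfloor\}$. Then
\[
|z_k^{n_j}-z_j^{n_j}|\ge4n_j|f_j-f_k|\ge\min\{1,N|f_j-f_k|\}/(2K).
\]
Normalize $\sum_{l=0}^n(l-n/2)(z/z_k)^l$ to unit norm. It vanishes at $f_k$, and its derivative there has modulus at least $n^{3/2}$. Its product with $\prod_{j\ne k}(z^{n_j}-z_j^{n_j})$ lies in $\cP_0$ and has norm at most $2^{K-1}$. The lower bound follows.
\end{proof}

\subsection{Construction of Dual Certificate}\label{sec:constr}
Assume the hypotheses of Proposition~\ref{prop:gen}. In this subsection and the next, implied constants may depend on $\mu$ but not on $C_0$, which is taken large. Define the norm
\[
\sn{\m x}=\twon{\m P\m x}+\sum_jw_j|\m e_j^T\m A^\dag\m x| .
\]
The triangle inequality and $\m W\preccurlyeq\m I$ give $\wn{\m x}\le\sn{\m x}$. By Lemma~\ref{lem:geo}(c), for $|v|\le h_k/8$,
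\begin{equation}\label{eq:b}
\sn{\m b_k(v)-\m a_k}\lesssim\kappa_k|v|,\qquad
\sn{\m b_k'(v)-\m r_k}\lesssim\kappa_k\Big(\theta+\frac{|v|}{h_k}\Big),\qquad
\sn{\m b_k''(v)}\lesssim\frac{\kappa_k}{h_k}.
\end{equation}

We look for a solution of the form $\m B\m X$, where $\m B=[\m b_1(u_1),\dots,\m b_K(u_K)]$ and $\m X$ has nonzero rows $\m x_k$. Write $\omega_k=\wn{\m b_k(u_k)}$ and $\hat{\m\phi}_k=\m x_k/\twon{\m x_k}$. For a matrix $\m V$, put
\[
g_k(v)=\wn{\m b_k(v)}^2-\twon{\m V^H\m b_k(v)}^2 .
\]

\begin{prop}\label{prop:constr}
There are $\m u$, $\m X$ and $\m V$ such that \eqref{eq:generr} holds, $|u_k|\le\theta h_k$, the matrix $\m B$ has independent columns, and for all $k$,
\begin{gather}
\tau\m V=\m Y-\m B\m X,\qquad \m b_k^H(u_k)\m V=\omega_k\hat{\m\phi}_k,\qquad g_k'(u_k)=0,\label{eq:stat}\\
\twon{\m P\m V}\le\mu/2,\qquad \twon{\m a_k^H\m V}\le2w_k.\label{eq:Vb}
\end{gather}
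\end{prop}

Note that \eqref{eq:Vb} implies $\twon{\m V^H\m x}\le2\sn{\m x}$ for all $\m x$.

\begin{proof}
First let $\tau>0$. Put $\alpha=\theta/\Gamma$, and consider the compact convex set
\[
\mathcal D=\big\{(\m u,\m X):\ \frobn{\cM\m u}\le\mu\tau/8,\ \ \twon{\m x_k-\m s_k}\le\alpha d_k\text{ for all }k\big\}.
\]
We define a continuous map of $\mathcal D$ into itself whose fixed points solve \eqref{eq:stat}. Let $y_k=d_k\kappa_k|u_k|$. On $\mathcal D$ we have $\twon{\m y}\le\chi\frobn{\cM\m u}$, so $\sum_ky_k\le\Gamma\tau$. By \eqref{eq:gen},
\begin{equation}\label{eq:small}
\frac{\kappa_k|u_k|}{w_k}\le\frac{y_k}\beta\le\frac1{C_0},\qquad
\frac{|u_k|}{h_k}\le\frac{\Gamma\tau}{d_k\kappa_kh_k}\le\frac{\Gamma\tau\theta}\beta\le\frac\alpha{C_0}.
\end{equation}
Below, $\m b_k$ and $\m b_k'$ are evaluated at $u_k$. From \eqref{eq:b} and \eqref{eq:small} we get $\sn{\m b_k-\m a_k}\lesssim w_k/C_0$, and so $\omega_k=w_k(1+O(1/C_0))$. Also $\twon{\hat{\m\phi}_k-\m\phi_k}\le2\alpha$.

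\emph{Step 1: the matrix $\m V$.} Put $\m V_\perp=\tau^{-1}\m P(\m Y-\m B\m X)$. Lemma~\ref{lem:geo}(c) gives $\twon{\m P\m b_k-u_k\m r_k}\lesssim\kappa_ku_k^2/h_k$. Hence $\twon{\m P\m b_k\m x_k-u_k\m r_k\m s_k}\lesssim\alpha y_k$. Summing over $k$ yields
\begin{equation}\label{eq:Vperp}
\twon{\tau\m V_\perp-(\m P\m E-\cM\m u)}\lesssim\alpha\Gamma\tau=\theta\tau .
\end{equation}
Thus $\twon{\m V_\perp}\le\mu/8+O(1/C_0)\le\mu/2$.

Set $\m V=\m V_\perp+(\m A^\dag)^H\m\Lambda$, so that the rows of $\m\Lambda$ are $\m\lambda_k=\m a_k^H\m V$. The middle equations in \eqref{eq:stat} read
\[
\m\lambda_k+\big(\m A^\dag(\m b_k-\m a_k)\big)^H\m\Lambda=\omega_k\hat{\m\phi}_k-(\m b_k-\m a_k)^H\m V_\perp .
\]
In the norm $\max_k\twon{\m\lambda_k}/w_k$, the operator on the left is within $O(1/C_0)$ of the identity, and the right side has norm at most $1+O(1/C_0)$. So there is a unique solution, it is continuous in $(\m u,\m X)$, and \eqref{eq:Vb} holds. The operator is multiplication by $(\m A^\dag\m B)^H$, so $\m B$ has independent columns. Lemma~\ref{lem:geo}(a) also gives $\twon{(\m I-\m P)\m V}\lesssim\theta$, and hence $\twon{\m V}\le1$.

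\emph{Step 2: updating $\m X$.} Put
\[
\m X^+=\m S+\m A^\dag\m E-\m A^\dag(\m B-\m A)\m X-\tau\m A^\dag\m V .
\]
By the definition of $\m V_\perp$, the first equation in \eqref{eq:stat} is equivalent to $\m X^+=\m X$. By Lemma~\ref{lem:geo}(a),(c) and \eqref{eq:small},
\[
\twon{\m x_j^+-\m s_j}\lesssim\frac{\eta+\sum_ky_k+\tau}{\kappa_jh_j}\lesssim\frac{\Gamma\tau}{\kappa_jh_j}\le\frac{\alpha d_j}{C_0}.
\]
So $\m X^+$ satisfies the constraints of $\mathcal D$.

\emph{Step 3: updating $\m u$.} Put
\[
\gamma_k=-\frac{g_k'(u_k)}{2\omega_k}=\Re\big(\m b_k'^H\m V\hat{\m\phi}_k^H\big)-\frac{\Re(\m b_k'^H\m W\m b_k)}{\omega_k}.
\]
By \eqref{eq:b}, \eqref{eq:Vb}, \eqref{eq:small} and \eqref{eq:Vperp}, the first term equals $\tau^{-1}\Re(\m r_k^H(\m E-\cM\m u)\m\phi_k^H)+O(\kappa_k\theta)$. The second has modulus at most
\[
\frac{|\m r_k^H\m W\m a_k|+\kappa_k\wn{\m b_k-\m a_k}}{\omega_k}+\wn{\m b_k'-\m r_k}\lesssim\kappa_k\Big(\nu+\frac{y_k}\beta+\theta\Big).
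\]
The normal equations for $\m u^0$ show that $\Re(\m r_k^H(\m E-\cM\m u)\m s_k^H)$ is the $k$th entry of $\m J(\m u^0-\m u)$. Therefore
\[
\m u^+:=\m u+\tau\m J^{-1}(d_k\gamma_k)_{k=1}^K=\m u^0+\m J^{-1}\m D\m\zeta,\qquad |\zeta_k|\lesssim\tau(\theta+\nu+y_k/\beta).
\]
Since $\m D\m J^{-1}\m D\preccurlyeq\chi^2\m I$, we obtain
\begin{equation}\label{eq:uplus}
\frobn{\cM(\m u^+-\m u^0)}\le\chi\twon{\m\zeta}\lesssim\Gamma\tau(\theta+\nu)+\frac{\chi^2\tau}\beta\frobn{\cM\m u}.
\end{equation}
The matrix $\cM\m u^0$ has rank at most $K$ and satisfies $\frobn{\cM\m u^0}^2=\langle\m E,\cM\m u^0\rangle$. Hence $\frobn{\cM\m u^0}\le\sqrt K\eta$. With \eqref{eq:gen} and \eqref{eq:uplus}, this gives $\frobn{\cM\m u^+}\lesssim\tau/C_0$. Thus $(\m u^+,\m X^+)\in\mathcal D$.

\emph{Step 4: the fixed point.} Brouwer's theorem gives a fixed point, at which \eqref{eq:stat} holds. In \eqref{eq:uplus}, insert $\frobn{\cM\m u}\le\sqrt K\eta+\frobn{\cM(\m u-\m u^0)}$ and absorb the last term using $\chi^2\tau/\beta\le1/C_0$. This proves \eqref{eq:generr}.

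If $\tau=0$, then $\m E=\m 0$. Apply the above with the same $\m W$ along a sequence $\tau\downarrow0$. Then $\m u\to\m 0$, and $\m B\m X\to\m A\m S$ because $\twon{\m V}\le1$. So $\m X\to\m S$. Any limit point of $\m V$ satisfies \eqref{eq:stat} and \eqref{eq:Vb} with $\m u=\m 0$ and $\m X=\m S$.
\end{proof}

\subsection{Validation of Dual Certificate}\label{sec:valid}
Put $\hat f_k=f_k+u_k$ and $\hat{\m s}_k=\m x_k/c_k(\hat f_k)$. By \eqref{eq:stat}, the equalities required in Proposition~\ref{prop:cert} hold. Only the strict inequality remains.

\begin{prop}\label{prop:valid}
For $f\notin\{\hat f_k\}$ we have $\twon{Q(f)}<w(f)$.
\end{prop}
\begin{proof}
Near $f_k$, the function $g_k(v)$ has the sign of $w^2-\twon{Q}^2$ at $f_k+v$, and
\[
\tfrac12g_k''=\wn{\m b_k'}^2-\twon{\m V^H\m b_k'}^2+\Re\big(\m b_k^H(\m W-\m V\m V^H)\m b_k''\big).
\]
We have $\mu\kappa_k\le\wn{\m r_k}\le\kappa_k$ and $\twon{\m V^H\m r_k}\le\mu\kappa_k/2$. The last term has modulus at most $5\sn{\m b_k}\sn{\m b_k''}$, and $\sn{\m b_k(v)}\lesssim w_k+\kappa_k|v|\le\kappa_k(\theta h_k+|v|)$. So \eqref{eq:b} gives
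\[
\tfrac12g_k''(v)\ge\kappa_k^2\Big(\tfrac34\mu^2-O\big(\theta+|v|/h_k\big)\Big).
\]
Hence there is $c\in(0,\frac18]$, depending only on $\mu$, such that $g_k$ is strictly convex on $[-ch_k,ch_k]$ when $\theta\le c$. This interval contains $u_k$, where $g_k$ and $g_k'$ vanish. So $g_k>0$ on the rest of it.

Now let $|f-f_k|\ge ch_k$ for all $k$. Lemma~\ref{lem:geo}(b) gives $\sum_kw_k|c_k(f)|\le(2\theta/c)\twon{\m r(f)}$. In particular $\m r(f)\ne\m 0$, since $\m a(f)\neq\m 0$. For large $C_0$, \eqref{eq:Vb} yields
\[
\twon{Q(f)}\le\Big(\frac\mu2+\frac{4\theta}c\Big)\twon{\m r(f)}<\mu\twon{\m r(f)}\le w(f).\qedhere
\]
\end{proof}

Propositions~\ref{prop:cert}--\ref{prop:valid} together prove Proposition~\ref{prop:gen}.

\subsection{Application to the Capon Weight}
\begin{lem}\label{lem:capon}
Let $\m Y=\m A\m S+\m E$, where $\m A$ is any matrix with $K$ independent columns $\m a_k$ and $\m S$ has full row rank. Put $t_k=\twon{\m S^\dag\m e_k}$ and $\sigma_K=\sigma_K(\m A\m S)$. If $\twon{\m E}\le\eta\le\delta\le\sigma_K/2$, then the weight \eqref{eq:W} satisfies
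\[
\tfrac14\m P\preccurlyeq\m W\preccurlyeq\m I,\qquad \tfrac13\delta t_k\le w_k\le2\delta t_k,\qquad \nu\le6(\eta/\delta+\delta/\sigma_K).
\]
\end{lem}
\begin{proof}
Let $\m W_0$ be the weight formed from $\m Y_0=\m A\m S$. We have
\[
\wn{\m x}^2=\min_{\m v}\big(\twon{\m x-\m Y\m v}^2+\delta^2\twon{\m v}^2\big),
\]
and likewise for $\m W_0$. Since $\twon{\m E\m v}\le\delta\twon{\m v}$, it follows that $\m W_0/4\preccurlyeq\m W\preccurlyeq4\m W_0$. The matrix $\m W_0$ is the identity on $\operatorname{range}\m P$. On $\operatorname{range}\m A$ it has eigenvalues $\delta^2/(\delta^2+\sigma_j^2(\m Y_0))$. As $\m Y_0^\dag\m a_k=\m S^\dag\m e_k$, this gives $\frac45\delta^2t_k^2\le\m a_k^H\m W_0\m a_k\le\delta^2t_k^2$. The first two claims follow.

Next, $\m W\m a_k=(\m W\m Y-\m W\m E)\m S^\dag\m e_k$. Each singular value $s$ of $\m Y$ is at most $\eta$ or at least $\sigma_K/2$, and the corresponding singular value of $\m W\m Y$ is $\delta^2s/(\delta^2+s^2)$. So $\twon{\m W\m a_k}\le2t_k(\eta+\delta^2/\sigma_K)$, which gives the last claim.
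\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Since $\m S=\diag(d_k)\m\Phi$, we have $\frobn{\cM\m u}\ge\chi^{-1}\twon{\m D\m u}$ and $1\le d_kt_k\le\chi$. By Lemma~\ref{lem:geo}(a),
\begin{equation}\label{eq:sig}
\frac1{\sigma_K}=\twon{\m S^\dag\m A^\dag}\le2\pi\sum_k\frac{Nt_k}{\kappa_k}\le2\pi\sum_k\frac{t_k}{\kappa_kh_k}\le\frac{2\pi\Gamma^2}\rho .
\end{equation}
So \eqref{eq:cond} allows us to use Lemma~\ref{lem:capon}. It gives
\[
\mu=\tfrac12,\qquad\beta\ge\delta/3,\qquad\theta\le2\Gamma^2\delta/\rho,\qquad\nu\lesssim\eta/\delta+\Gamma^2\delta/\rho .
\]
For large $C$, \eqref{eq:cond} therefore implies \eqref{eq:gen}, and \eqref{eq:generr} implies \eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:white}]
Let $\m V_0$ consist of the $K$ leading right singular vectors of $\m Y_0$. The standard norm and covariance bounds for Gaussian matrices \cite[Theorems 4.4.5 and 4.6.1]{Ver} give, with probability $1-O(e^{-t})$,
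\[
\twon{\m E}\lesssim\sigma\sqrt L,\qquad\twon{\m E\m V_0}\lesssim\sigma\sqrt{N+t},\qquad\twon{\m E\m E^H-L\sigma^2\m I}\lesssim\sigma^2\sqrt{L(N+t)} .
\]
For large $C'$, both $\twon{\m E}$ and $\sigma\sqrt L$ are at most $\sigma_K/10$. Write $\m Y\widehat{\m V}=\widehat{\m U}\widehat{\m\Sigma}$ from the singular value decomposition, so that $\widehat{\m\Sigma}\succcurlyeq0.9\sigma_K\m I$. Then
\[
\m Y\widehat{\m V}=\m A(\m S\m V_0\m M)+\widetilde{\m E},\qquad
\m M=\m V_0^H(\m I+\m Y_0^\dag\m E)\widehat{\m V},\qquad\widetilde{\m E}=\m P\widehat{\m U}\widehat{\m\Sigma}.
\]
The matrix $\m Y_0^H\widehat{\m U}\widehat{\m\Sigma}^{-1}=\widehat{\m V}-\m E^H\widehat{\m U}\widehat{\m\Sigma}^{-1}$ has columns in $\operatorname{range}\m V_0$ and is within $\frac19$ of $\widehat{\m V}$. So the singular values of $\m M$ lie in $[0.8,1.1]$, which proves the claim on $d_k$ and $\chi$. Finally, $\m Y\m Y^H\widehat{\m U}=\widehat{\m U}\widehat{\m\Sigma}^2$ gives
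\[
\widetilde{\m E}\big(\m I-L\sigma^2\widehat{\m\Sigma}^{-2}\big)=\m P\big(\m E\m Y_0^H+\m E\m E^H-L\sigma^2\m I\big)\widehat{\m U}\widehat{\m\Sigma}^{-1}.
\]
Thus $\twon{\widetilde{\m E}}\lesssim\twon{\m E\m V_0}+\twon{\m E\m E^H-L\sigma^2\m I}/\sigma_K\lesssim\sigma\sqrt{N+t}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:p2}
For (a), let $u$ be the stated displacement and put
\[
\m Y_1=\m Y_0+\m P\m b_k(u)\m s_k=\m b_k(u)\m s_k+\sum_{j\ne k}\m a_j\big(\m s_j-(\m e_j^T\m A^\dag\m b_k(u))\m s_k\big).
\]
This signal has the required frequencies, and its coefficients arise from $\m S$ by invertible row operations. By \eqref{eq:psi}, $\frobn{\m Y_1-\m Y_0}\le2d_k\kappa_ku\le\eta$.

For (b), we may assume that the interval \eqref{eq:fail} is nonempty. We choose $\m S$ and then derive contradictory bounds on any dual certificate. The constant $C$ is taken large.

\subsection{Choice of the Sources}
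Let $j$ attain the minimum that defines $\rho$. Then $Nh_j\le\rho/\rho_+\le\frac14$, so $h_j=|f_k-f_j|$ for some $k\ne j$. For $l\neq k$ put $\dot c_l=c_l'(f_k)$. Apply \eqref{eq:psi} at $f_j$ and Lemma~\ref{lem:geo}(b) at $f_l$, divide by $|f-f_k|$, and let $f\to f_k$. This gives
\begin{equation}\label{eq:cdot}
\frac{|\dot c_j|}{d_j}\ge\frac{\kappa_k}{2\rho},\qquad\frac{|\dot c_l|}{d_l}\le\frac{2\kappa_k}\rho\quad(l\ne k).
\end{equation}
Choose $\m\Phi$ so that $\m G=\m\Phi\m\Phi^H$ is the identity except for the entries $G_{jk}=\overline{G_{kj}}=\dot c_j/(2|\dot c_j|)$. Then $\chi=\sqrt2$. The inverse $\m G^{-1}$ differs from the identity only in the $\{j,k\}$ block. There its diagonal entries are $\frac43$, and $(\m G^{-1})_{jk}=-\frac43G_{jk}$.

Let $\delta$ satisfy \eqref{eq:fail}. The first inequality in \eqref{eq:sig} gives $\delta/\sigma_K\lesssim K\delta/\rho_+\le1/(CK)$. By the eigenvalues of $\m W=\m W_0$ listed in the proof of Lemma~\ref{lem:capon}, $\m a_l^H\m W\m a_m$ differs from $\delta^2((\m S\m S^H)^{-1})_{lm}$ by at most $\delta^4t_lt_m/\sigma_K^2$. Hence
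\begin{equation}\label{eq:aWa}
\m a_l^H\m W\m a_m=\frac{\delta^2}{d_ld_m}\Big((\m G^{-1})_{lm}+O\Big(\frac1{CK}\Big)\Big)\qquad\text{for all }l,m.
\end{equation}

Suppose that the true decomposition is a minimizer. A subgradient $\m V$ of the weighted atomic norm at $\m Y_0$ then satisfies $\twon{\m a^H(f)\m V}\le w(f)$ on $\bT$ and $\m a_l^H\m V=w_l\m\phi_l$ for all $l$.

\subsection{Lower Bound on the Dual Certificate}
The function $g_k$ is nonnegative and vanishes at $0$, so $g_k'(0)=0$. We have $\m b_k'(0)=\m r_k+\sum_{l\ne k}\dot c_l\m a_l$ and $\m r_k^H\m W\m a_k=0$. Therefore
\[
\Re\big(\m r_k^H\m V\m\phi_k^H\big)=\Re\sum_{l\ne k}\overline{\dot c_l}\Big(\frac{\m a_l^H\m W\m a_k}{w_k}-w_lG_{lk}\Big)
=-\frac2{\sqrt3}\frac{\delta|\dot c_j|}{d_j}+O\Big(\frac{\delta\kappa_k}{C\rho}\Big),
\]
where we used \eqref{eq:aWa} and \eqref{eq:cdot}. By \eqref{eq:cdot} again,
\begin{equation}\label{eq:lower}
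\twon{\m V^H\m r_k}\ge\frac{\delta\kappa_k}{4\rho}\ge\frac C4\kappa_k .
\end{equation}

\subsection{Upper Bound on the Dual Certificate}
Let $M\le\twon{\m V}$ be the supremum of $\twon{\m V^H\m r(f)}/\twon{\m r(f)}$ over $f\notin\{f_l\}$. We show that $M<4$.

Call $f$ \emph{good} if its distance from every $f_l$ is at least $1/(160KN)$. For good $f$, Lemma~\ref{lem:geo}(b) with $N$ in place of $h_l^{-1}$ gives
\[
\sum_lw_l|c_l(f)|\lesssim\frac{K^2\delta}{\rho_+}\twon{\m r(f)}\le\frac1C\twon{\m r(f)}.
\]
Consequently, for good $f$,
\[
\twon{\m V^H\m r(f)}\le w(f)+\sum_lw_l|c_l(f)|\le\twon{\m r(f)}+2\sum_lw_l|c_l(f)|\le2\twon{\m r(f)} .
\]

Every other point lies in an interval $\{f_l+u:|u|\le1/(80N)\}$. Each such interval contains a good point, since the points that are not good have total measure at most $1/(80N)$. Apply Lemma~\ref{lem:pf} at $f_l$. On this interval $\m r(f_l+u)$ is a multiple of
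\[
\tilde{\m r}(u)=\m r_l+\sum_m\Big(\frac{\psi_m(u)}u-1\Big)\m v_m .
\]
The separation of the $\xi_m$ gives $\sum_m\xi_m^{-2}\le\pi^2N^2/3$. By \eqref{eq:psi} and the Cauchy--Schwarz inequality,
\[
\sum_m\Big|\frac{\psi_m(u)}u-1\Big|\twon{\m v_m}\le4|u|\kappa_l\frac{\pi N}{\sqrt3}\le\frac{\kappa_l}{10}.
\]
So $0.9\kappa_l\le\twon{\tilde{\m r}(u)}\le1.1\kappa_l$. Letting $u\to\xi_m$ in \eqref{eq:pf} shows that $\m v_m$ is a limit of multiples of vectors $\m r(f)$. Hence $\twon{\m V^H\m v_m}\le M\twon{\m v_m}$. Comparing $u$ with a good point of the interval, we get $\twon{\m V^H\tilde{\m r}(u)}\le(2.2+0.2M)\kappa_l$.

It follows that $M\le(2.2+0.2M)/0.9$, so $M<4$. Letting $f\to f_k$ gives $\twon{\m V^H\m r_k}<4\kappa_k$. This contradicts \eqref{eq:lower} for $C\ge16$ and proves (b). \qed

\section{Proof of Theorem~\ref{thm:general}}\label{sec:p3}
\subsection{Identifiability}
Let $\m A_n=\m R_0\m A$ and $\m\Theta=\diag(z_1,\dots,z_K)$. Since $\m R_m\m A=\m A_n\m\Theta^m$ and $\m\Pi\overline{\m A_n}=\m A_n\m\Theta^{1-n}$,
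\begin{equation}\label{eq:Hn}
\m H_n(\m Y_0)=\m A_n\m S_n,\qquad
\m S_n=\big[\m S,\dots,\m\Theta^{N-n}\m S,\ \m\Theta^{1-n}\overline{\m S},\dots,\m\Theta^{1-N}\overline{\m S}\big].
\end{equation}
So $n\in\{K+1,\dots,N\}$ is admissible exactly when $\m S_n$ has full row rank. The next lemma uses the classical link between identifiability and conjugate-symmetric annihilating polynomials; compare \cite{BM}.

\begin{lem}\label{lem:id}
If $\m Y_0$ is identifiable, then $K+1$ is admissible. If $K\le N/2$, then $\lfloor N/2\rfloor+1$ is admissible. If some $n$ is admissible, then $\m J$ is nonsingular.
\end{lem}
\begin{proof}
Suppose that $K+1$ is not admissible. Then the vectors $\m p$ with $\m p^T\m H_{K+1}(\m Y_0)=\m 0$ form a space of complex dimension at least $2$. This space is invariant under $\m p\mapsto\m\Pi\overline{\m p}$, so the vectors in it that are fixed by this map form a real space of dimension at least $2$. Regard them as polynomials $p$ of degree at most $K$; then $e^{-i\pi Kf}p(e^{i2\pi f})$ is real. One of them, $p_0$, is a nonzero multiple of $\prod_k(z-z_k)$. Let $p_1$ be another, independent of $p_0$.

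The real function associated with $p_0$ changes sign at each $f_k$. So for small real $t\ne0$, the polynomial $p_0+tp_1$ has $K$ distinct roots on the unit circle, and its root set differs from $\{z_k\}$. Every column of $\m Y_0$ satisfies the linear recurrence with this characteristic polynomial. This gives a second decomposition with at most $K$ terms, so $\m Y_0$ is not identifiable.

If $K\le N/2$ and $n=\lfloor N/2\rfloor+1$, then $\m S_n$ contains the blocks $\m\Theta^m\m S$ for $0\le m<K$. If $\sum_kx_kz_k^m\m s_k=\m 0$ for these $m$, then each $x_k\m s_k$ vanishes, and so $\m x=\m 0$. This proves the second claim.

Finally, let $n$ be admissible and $\cM\m u=\m 0$. Then $\m A'\diag(\m u)\m S+\m A\dot{\m S}=\m 0$ for some $\dot{\m S}$. The signal with frequencies $f_k+tu_k$ and coefficients $\m S+t\dot{\m S}$ thus has zero derivative at $t=0$. The map $\m H_n$ is real-linear, so differentiating \eqref{eq:Hn} gives $\m P_n\m R_0\m A'\diag(\m u)\m S_n=\m 0$, where $\m P_n=\m I-\m A_n\m A_n^\dag$. The matrix $\m S_n$ has full row rank, and the columns of $\m P_n\m R_0\m A'$ are nonzero by Lemma~\ref{lem:pf} with $n$ in place of $N$. Hence $\m u=\m 0$.
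\end{proof}

\subsection{Deterministic Noise}
From now on, constants may depend on the signal and on $n$ or the observed rows. Since $\m J$ is nonsingular, a number $\chi$ as in Proposition~\ref{prop:gen} exists. We show in both settings that, for large $C_1$, the weight satisfies $\m W\succcurlyeq\mu^2\m P$ with a fixed $\mu>0$, and
\begin{equation}\label{eq:orders}
\theta\lesssim\delta,\qquad\beta\gtrsim\delta,\qquad\nu\lesssim\eta/\delta+\delta .
\end{equation}
Then \eqref{eq:gen} holds, and \eqref{eq:lin} follows from \eqref{eq:generr}.

\emph{Setting (i).} Clearly $\m 0\prec\m W\preccurlyeq\m I$. Apply Lemma~\ref{lem:capon} to $\m H_n(\m Y)=\m A_n\m S_n+\m H_n(\m E)$, where $\twon{\m H_n(\m E)}\le\sqrt{2N}\eta$. Since $\m R_m\m a_k=z_k^m\m R_0\m a_k$, we have
\[
w_k=\|\m R_0\m a_k\|_{\m W_n},\qquad\twon{\m W\m a_k}\le\twon{\m W_n\m R_0\m a_k}.
\]
This gives \eqref{eq:orders}. Moreover, $4\m W$ dominates the average of the matrices $\m R_m^T\m P_n\m R_m$. Any vector in the kernel of this average has all its windows of length $n>K$ in $\operatorname{range}\m A_n$. It therefore satisfies the recurrence with characteristic polynomial $\prod_k(z-z_k)$ and lies in $\operatorname{range}\m A$. The converse is clear, so the kernel is exactly $\operatorname{range}\m A$. Thus the average dominates a fixed positive multiple of $\m P$.

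\emph{Setting (ii).} The columns of $\m A$ are independent, since otherwise $\m Y_0$ would have a shorter decomposition. Also $\m r(f)\ne\m 0$ for $f\notin\{f_k\}$, since otherwise $\m a(f)$ could replace one of the $\m a_k$. Nonsingularity of $\m J$ gives $\kappa_k>0$. Lemma~\ref{lem:capon} now yields \eqref{eq:orders} with $\mu=\frac12$.

It remains to check that Proposition~\ref{prop:gen} holds with missing rows. Sections~\ref{sec:constr} and \ref{sec:valid} use the form of $\m a(f)$ only through Lemma~\ref{lem:geo}(a)--(c). These three statements remain true if every $h_k$ is replaced by a sufficiently small fixed $h>0$. For (a) and (c) this follows from continuity and $\m P\m b_k'(0)=\m r_k$. For (b), the ratio $\kappa_k|c_k(f)|/\twon{\m r(f)}$ equals $|f-f_k|^{-1}+O(1)$ near $f_k$. It is bounded elsewhere, because at each other $f_j$ the function $c_k$ vanishes and $\m r$ has a simple zero.

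\subsection{Gaussian Noise}
For real $\m v$, the variable $\langle\cM\m v,\m E\rangle$ is centered Gaussian with variance $\frac{\sigma^2}2\m v^T\m J\m v$. Hence $\m u^0\sim\mathcal N(\m 0,\frac{\sigma^2}2\m J^{-1})$. Take $\eta=\twon{\m E}$. For small $\sigma$, the hypotheses of \eqref{eq:lin} hold unless $\twon{\m E/\sigma}>\sigma^{-1/4}/C_1$. This event has probability $O(e^{-c/\sqrt\sigma})$. Outside it,
\[
\twon{\m u-\m u^0}\lesssim\sigma^{5/4}+\sigma^{1/4}\twon{\m E}.
\]
Thus $\mathbb E\twon{\m u-\m u^0}^2\lesssim\sigma^{5/2}$, and \eqref{eq:crb} follows from the Cauchy--Schwarz inequality. \qed

\section{Conclusion}\label{sec:con}
We showed that the Capon-weighted atomic norm is stable without frequency separation, and that the quantity $\rho$ sets the scale of both its regularization threshold and its noise tolerance. With a smoothed weight, the method recovers every identifiable signal and attains the Cram\'er--Rao bound at high signal-to-noise ratio. Two questions remain open. We have not optimized the powers of $\Gamma$ that separate Theorems~\ref{thm:main} and \ref{thm:sharp}. For coherent sources and missing rows our constants are not explicit, and we do not claim that the noise threshold is optimal there.

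\end{document}
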